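# Sharp Condition-Number Thresholds for the Empirical Bayes and SURE Hyper-parameter Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju, Chen, Mu and Ljung proved that the empirical Bayes (EB) and Stein's unbiased risk (SURE) hyper-parameter estimators are asymptotically normal for a fixed regressor covariance. They then sent the condition number $\kappa$ to infinity and obtained a variance ratio of $n^2$ for ridge regression of order $n$. We let $\kappa$ grow with the sample size $N$ and determine how many samples these conclusions require. For EB, $N\gg\kappa$ suffices. For SURE we give a necessary and sufficient condition, valid for every spectrum, under which the limit cost is asymptotically minimized. When one direction is weakly excited and the kernel shape can cancel it, this condition is $N\gg\kappa^2$, and the known normal approximation holds if and only if $N\gg\kappa^3$. For this case we prove a corrected limit law on the whole range $N\gg\kappa$, in which the estimated scale is inflated by the root of an explicit cubic. At $N\asymp\kappa^2$, the prediction error of the SURE-tuned estimator has a noncentral $\chi^2$ limit, while the limits for EB and least squares are central.

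## I. INTRODUCTION

Kernel-based regularization estimates an impulse response by penalized least squares, with a kernel whose hyper-parameters are tuned from data [2]. Two standard tuning methods are empirical Bayes (EB) and Stein's unbiased risk estimator for output prediction (SURE). SURE is asymptotically optimal for prediction, and EB in general is not [3]. Yet EB often does better in simulations when the regression matrix $\Phi$ is ill-conditioned.

Ju, Chen, Mu and Ljung [1] examined this discrepancy under the assumption $\Phi^\top\Phi/N\to\Sigma\succ0$. They bounded the errors of both cost functions from above and proved that both estimators are asymptotically normal. For ridge regression, they showed that the ratio of the limiting variances tends to $n^2$ as the smallest eigenvalue of $\Sigma$ tends to zero.

Later work treats filtered white noise inputs [4], [5], criteria that interpolate between EB and SURE [6], second-order mean square errors [7], [8], and general smooth tuning criteria [9]. To our knowledge, all these limit theorems keep the limiting design fixed while $N\to\infty$. They therefore do not say how large $N$ must be relative to $\kappa=\operatorname{cond}(\Sigma)$. Lucka et al. [10] allow growing ill-posedness, but study one Tikhonov parameter in growing dimension. This leaves two questions:

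1. How many samples, in terms of $\kappa$, does each method need to minimize its limit cost?
2. What are the limit laws of the estimators when $N$ and $\kappa$ grow together?

We answer the first question for SURE by a necessary and sufficient condition (Theorem 2). For the second there are two cases. In one, which includes generic ridge regression, the laws of [1] hold as soon as $N\gg\kappa$ (Theorem 3). In the other, which arises for kernels with a shape parameter, the SURE law of [1] fails unless $N\gg\kappa^3$. Our main result, Theorem 4, replaces it by a law valid for all $N\gg\kappa$. These limit laws do not need Gaussian noise. When $\kappa\to\infty$, they also allow design fluctuations of order $N^{-1/2}$, which [1] excludes for SURE.

Several tools are borrowed. Nearly singular design sequences were used by Knight [11] to study shrinkage estimators. The treatment of a quadratic penalty through its multiplier is classical [12]. Theorem 2(c) uses Le Cam's contiguity argument [13].

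Sections II and III set up the model and the estimators. Section IV treats the cost functions and Section V the limit laws. Section VI gives examples and Section VII concludes. Appendix A contains the proofs and Appendix B the auxiliary lemmas.

## II. REGULARIZED LEAST SQUARES WITH A GROWING CONDITION NUMBER

Consider
$$y(t)=\phi(t)^\top\theta_0+v(t),\qquad t=1,\dots,N,$$
or $Y=\Phi\theta_0+V$ in matrix form. The order $n\ge2$, the vector $\theta_0\in\mathbb R^n$ and the known noise variance $\sigma^2>0$ are fixed. The experiment may change with $N$. It is described by a deterministic matrix $\Sigma=\Sigma_N$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Let $\kappa=\lambda_1/\lambda_n$, and let $u_N$ be a unit eigenvector for $\lambda_n$.

We write $\|x\|_A^2=x^\top Ax$, and $a_N\ll b_N$ for $a_N/b_N\to0$. "W.h.p." means with probability tending to one. The positive constants $C,\gamma$ do not depend on $N$ and may change between occurrences.

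**Assumption 1.** The $v(t)$ are i.i.d. with a fixed law, mean zero and variance $\sigma^2$, and are independent of $\Phi$. The matrix $\Phi$ has full column rank, and $\max_t\phi(t)^\top(\Phi^\top\Phi)^{-1}\phi(t)\overset{p}\to0$.

**Assumption 2.** The eigenvalue $\lambda_1$ is bounded, and the signal power $\theta_0^\top\Sigma\theta_0$ is bounded away from zero. For some $\delta_N\to0$,
$$E:=N\Sigma^{1/2}(\Phi^\top\Phi)^{-1}\Sigma^{1/2}-I=O_p(\delta_N).$$

**Remark 1.** For i.i.d. regressors $\phi(t)\sim\mathcal N(0,\Sigma)$, the laws of $E$ and of the leverages do not depend on $\Sigma$. The conditions on $\Phi$ then hold with $\delta_N=N^{-1/2}$, however fast $\kappa$ grows.

Define
$$s=\frac{\sigma^2}{N\lambda_n}\asymp\frac\kappa N,\qquad B=\lambda_n\Sigma^{-1},\qquad \hat B=B^{1/2}(I+E)B^{1/2},\qquad R=\sigma^2(\Phi^\top\Phi)^{-1}=s\hat B .$$
Note that $u_Nu_N^\top\preceq B\preceq I$ and $B\succeq I/\kappa$. The least squares (LS) estimator is
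$$z=\theta_0+R^{1/2}\xi,\qquad \xi=\sigma^{-1}(\Phi^\top\Phi)^{-1/2}\Phi^\top V.$$
By Lemma 1, $\xi\overset d\to\mathcal N(0,I)$, so $z-\theta_0=O_p(\sqrt s)$. For a kernel matrix $P\succeq0$, put $Q=\Phi P\Phi^\top+\sigma^2I$ and $S=P+R$. The regularized estimator is
$$\hat\theta^{\rm R}=P\Phi^\top Q^{-1}Y=PS^{-1}z=z-RS^{-1}z. \tag{1}$$

## III. KERNELS AND HYPER-PARAMETER ESTIMATORS

### A. Kernel Structure

**Assumption 3.** $P=cK(\alpha)$ with $\eta=(c,\alpha)\in\Omega=[0,\infty)\times\mathcal A$. The set $\mathcal A\subset\mathbb R^q$ is compact, and $K$ is smooth and positive definite on a neighborhood of $\mathcal A$.

This covers ridge regression ($q=0$, $K=I$). It also covers the SS kernel [14] and the TC and DC kernels [15], with the shape $\alpha$ in any compact set on which they are nonsingular. We write $L=K(\alpha)^{-1}$ and fix $l_\pm>0$ such that $l_-I\preceq L\preceq l_+I$ on $\mathcal A$.

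### B. Hyper-parameter Estimation

EB minimizes $Y^\top Q^{-1}Y+\log\det Q$. SURE minimizes $\|Y-\Phi\hat\theta^{\rm R}\|^2+2\sigma^2\operatorname{Tr}(\Phi P\Phi^\top Q^{-1})$. Up to additive terms and positive factors that do not depend on $\eta$, these costs are [1], [3]
$$F_b=z^\top S^{-1}z+\log\det S,\qquad F_y=\|S^{-1}z\|_{\hat B}^2-2\operatorname{Tr}(\hat BS^{-1}).$$
Let $\hat\eta_{\rm EB}$ and $\hat\eta_{\rm Sy}=(\hat c_{\rm Sy},\hat\alpha_{\rm Sy})$ be measurable global minimizers over $\Omega$.

Replacing $(z,s,\hat B)$ by $(\theta_0,0,B)$ gives the limit costs
$$W_b=\theta_0^\top P^{-1}\theta_0+\log\det P,\qquad W_y=\frac{A(\alpha)}{c^2}-\frac{2T(\alpha)}c,$$
where
$$A(\alpha)=\|L\theta_0\|_B^2,\qquad T(\alpha)=\operatorname{Tr}(BL).$$
Both limit costs are taken to be $+\infty$ at $c=0$. Denote their minima by $W_b^*,W_y^*$, and minimizers by $\eta_b^*$ and $\eta_y^*=(c_y^*,\alpha_y^*)$. Our $F_y$ and $W_y$ are those of [1] multiplied by $\lambda_n/\sigma^4$. Thus $\eta_y^*$ is the limit that the fixed-$\Sigma$ theory assigns to the current $\Sigma$.

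For fixed $\Sigma$ and Gaussian noise, the results of [1] to be improved are as follows.

- $\sqrt N(\hat\eta_{\rm EB}-\eta_b^*)$ is asymptotically normal with mean zero.
- So is $\sqrt N(\hat\eta_{\rm Sy}-\eta_y^*)$, provided $\delta_N=o(N^{-1/2})$.

In both cases the limiting covariance is
$$\sigma^2H^{-1}D\,\Sigma^{-1}D^\top H^{-1},\qquad H=\frac{\partial^2W}{\partial\eta\,\partial\eta^\top},\quad D=\frac{\partial^2W}{\partial\eta\,\partial\theta_0^\top}, \tag{2}$$
with $W=W_b$ or $W_y$ and the derivatives taken at its minimizer.

## IV. EFFECTS OF $\kappa$ ON THE CONVERGENCE OF THE COSTS

Assumptions 1–3 are in force from now on.

**Theorem 1.** *If $N\gg\kappa$, then $W_b(\hat\eta_{\rm EB})-W_b^*=O_p(\sqrt{\kappa/N})$. If $N\asymp\kappa$, then $\liminf\mathbb P\{W_b(\hat\eta_{\rm EB})>W_b^*+1\}>0$.*

The behavior of SURE is governed by the number
$$A_*=\min_{\alpha\in\mathcal A}A(\alpha),\qquad \gamma/\kappa\le A_*\le C. \tag{3}$$

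**Theorem 2.** *We have $W_y(\hat\eta_{\rm Sy})/W_y^*\overset p\to1$ if and only if $N\gg\kappa/A_*$. More precisely:*

*(a) If $s/A_*\to0$, then $W_y(\hat\eta_{\rm Sy})/W_y^*=1+O_p(\sqrt{s/A_*}+\delta_N)$.*

*(b) If $s/A_*$ is bounded away from zero, then $\liminf\mathbb P\{W_y(\hat\eta_{\rm Sy})>W_y^*/2\}>0$.*

*(c) In case (b) with Gaussian noise, there is a constant $k$ with the following property. Let $\tilde\eta(Y,\Phi)$ be any tuning rule with $W_y(\tilde\eta)\le W_y^*/2$ w.h.p. under $\theta_0$. If the true parameter is $\theta_1=\theta_0+k\sqrt s\,u_N$ instead, then the limit cost for $\theta_1$ is positive at $\tilde\eta$ w.h.p.*

Here $W_y^*<0$, and LS ($c=\infty$) has limit cost zero. So below the threshold, any rule that gains half of the possible improvement at $\theta_0$ has a worse limit cost than LS at a system $O(\sqrt s)$ away.

**Corollary 1.** *The condition $N\gg\kappa^2$ always suffices in Theorem 2. Suppose, as in [1, Corollary 1], that $\lambda_n\to0$, that $\lambda_{n-1}$ stays bounded away from zero, and that $u_N=u$ is fixed. Put*
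$$h(\alpha)=u^\top K(\alpha)^{-1}\theta_0. \tag{4}$$
*If $h$ has no zero in $\mathcal A$, the necessary and sufficient condition is $N\gg\kappa$. If $h$ has a zero, it is $N\gg\kappa^2$.*

We call a zero of $h$ a *cancellation* of the weak direction. For ridge regression it occurs only when $u^\top\theta_0=0$. A shape parameter changes this. If $\mathcal A$ is connected and $L(\alpha_1)u$, $L(\alpha_2)u$ are linearly independent for some $\alpha_1,\alpha_2$, then $h$ changes sign for a nonempty open set of $\theta_0$.

**Remark 2.** At a fixed $\eta$ with $c>0$ and for $N\gg\kappa$, Taylor expansion gives $F_b-W_b=O_p(\sqrt s)$ and $F_y-W_y=O_p(\sqrt s+\delta_N)$. So the extra factor $\kappa$ in the upper bounds of [1] disappears when the SURE cost is rescaled. The extra factor in Corollary 1 is invariant under rescaling. It arises because a cancellation forces $c_y^*\asymp1/\kappa$, and the LS variance $\kappa/N$ must be small compared with this scale.

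## V. EFFECTS OF $\kappa$ ON THE LIMIT LAWS OF THE ESTIMATORS

Call a minimizer *regular* if it is the unique global minimizer, lies in the interior of $\Omega$, and has a positive definite Hessian.

**Theorem 3.** *Let $N\gg\kappa$ and $B\to B_\infty$.*

*(a) If $W_b$ has a regular minimizer, then, with $H,D$ computed from $W_b$,*
$$s^{-1/2}(\hat\eta_{\rm EB}-\eta_b^*)\overset d\to\mathcal N(0,H^{-1}DB_\infty D^\top H^{-1}).$$

*(b) Let $W_{y,\infty}$ be $W_y$ with $B_\infty$ in place of $B$. Suppose that $B_\infty L(\alpha)\theta_0\ne0$ on $\mathcal A$, that $W_{y,\infty}$ has a regular minimizer, and that $\delta_N=o(\sqrt s)$. Then the same formula holds for $s^{-1/2}(\hat\eta_{\rm Sy}-\eta_y^*)$, with $H,D$ computed from $W_{y,\infty}$.*

For fixed $\Sigma$ this gives (2) without Gaussian noise. For ridge regression with $B_\infty=uu^\top$ and $u^\top\theta_0\ne0$, the two variances are $4(u^\top\theta_0)^2/n^2$ and $4(u^\top\theta_0)^2$. The ratio $n^2$ is therefore valid whenever $N\gg\kappa$.

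We now allow a cancellation. Write
$$B=u_Nu_N^\top+\epsilon M_N,\qquad \epsilon=\lambda_n/\lambda_{n-1},$$
so that $M_N\succeq0$, $\|M_N\|=1$ and $M_Nu_N=0$.

**Assumption 4.** $\epsilon\to0$, $u_N\to u$ and $M_N\to M$. With $h$ as in (4) and $b(\alpha)=u^\top Lu$, the problem
$$\text{minimize}\quad\psi(\alpha)=\frac{\|L\theta_0\|_M^2}{b(\alpha)^2}\quad\text{subject to}\quad h(\alpha)=0,\ \alpha\in\mathcal A \tag{5}$$
has a unique solution $\alpha_0$. This point is interior to $\mathcal A$, with $\psi(\alpha_0)>0$ and $\nabla h(\alpha_0)\ne0$. The restriction of $\psi$ to $\{h=0\}$ has a positive definite Hessian at $\alpha_0$.

The last condition is void for $q=1$. If $\lambda_{n-1}$ is bounded away from zero, then $M$ is positive definite on $u^\perp$, and $\psi(\alpha_0)>0$ is automatic.

By Lemma 3, problem (5) has a local solution $\bar\alpha$ that depends smoothly on $(\theta_0,u,M)$. Let $\bar b,\bar\psi$ be the corresponding values of $b,\psi$, and put $b_0=b(\alpha_0)$, $\psi_0=\psi(\alpha_0)$. Let $\dot\alpha,\dot b,\dot\psi$ be the derivatives of $\bar\alpha,\bar b,\bar\psi$ as $\theta_0$ moves in the direction $u$. Differentiating the constraint gives $\nabla h(\alpha_0)^\top\dot\alpha=-b_0$, so $\dot\alpha\neq0$.

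For $\tau\ge0$, let $\rho(\tau)\ge1$ be the unique root of
$$\rho^3=(\rho+\tau)^2, \tag{6}$$
and set $\rho(\infty)=\infty$.

**Theorem 4.** *Let Assumption 4 hold, and let $N\gg\kappa$ and $\delta_N=o(\sqrt s)$. Then $\alpha_y^*\to\alpha_0$, $c_y^*\sim\epsilon b_0\psi_0$, and*
$$\tau_N:=s\,u_N^\top P(\eta_y^*)^{-1}u_N\sim\frac{s}{\epsilon\psi_0}.$$
*If $\tau_N\to\tau\in[0,\infty]$, then*
$$\frac1{\sqrt s}\begin{pmatrix}\log\dfrac{\hat c_{\rm Sy}}{\rho(\tau_N)\,c_y^*}\\[2mm] \hat\alpha_{\rm Sy}-\alpha_y^*\end{pmatrix}\overset d\to\mathcal N(0,\Gamma_\tau\Gamma_\tau^\top),\qquad 
\Gamma_\tau=\begin{pmatrix}\dfrac{\dot b}{b_0}+\dfrac{\dot\psi/\psi_0}{3-2\rho(\tau)^{-1/2}}\\[2mm] \dot\alpha\end{pmatrix}. \tag{7}$$

Since $\kappa\to\infty$ here, the rate $\delta_N=N^{-1/2}$ is admissible.

**Corollary 2.** *In Theorem 4, let $\lambda_{n-1}$ be bounded away from zero, so that $\tau_N\asymp\kappa^2/N$.*

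*(a) $\hat c_{\rm Sy}/c_y^*\overset p\to1$ if and only if $N\gg\kappa^2$. If $N\ll\kappa^2$, then $\hat c_{\rm Sy}/c_y^*=\tau_N^{2/3}(1+o_p(1))$.*

*(b) If $\kappa^2\ll N\ll\kappa^3$, then $\hat c_{\rm Sy}/c_y^*-1=2\tau_N(1+o_p(1))$.*

*(c) Let $\mathcal V_N$ be the SURE covariance (2) at $\Sigma=\Sigma_N$, in the coordinates $(\log c,\alpha)$. Then $\mathcal V_N/(Ns)\to\Gamma_0\Gamma_0^\top$. The normal approximation that it predicts,*
$$s^{-1/2}\big(\hat c_{\rm Sy}/c_y^*-1,\ \hat\alpha_{\rm Sy}-\alpha_y^*\big)\overset d\to\mathcal N(0,\Gamma_0\Gamma_0^\top),$$
*holds if and only if $N\gg\kappa^3$.*

In case (b), the squared relative error of the SURE scale has order $\kappa^4/N^2$. Under Theorem 3(a), that of EB is $O_p(\kappa/N)$. The bounded factor $n^2$ of ridge regression is thus replaced by a factor of order at least $\kappa^3/N\to\infty$.

**Table I.** Sample sizes for one weak direction, under the hypotheses above.

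| Method | Limit cost is minimized | Normal law of [1] is valid |
|---|---|---|
| EB | $N\gg\kappa$ | $N\gg\kappa$ |
| SURE, no cancellation | $N\gg\kappa$ | $N\gg\kappa$ |
| SURE, cancellation | $N\gg\kappa^2$ | $N\gg\kappa^3$ |

The effect also appears in the actual prediction error $\operatorname{PE}(\hat\theta)=\|\Phi(\hat\theta-\theta_0)\|^2/\sigma^2$, whose definition involves no limit cost.

**Corollary 3.** *In Theorem 4, let $\tau_N\to\tau\in(0,\infty)$. Then $\operatorname{PE}(z)$ and $\operatorname{PE}(\hat\theta^{\rm R}(\hat\eta_{\rm EB}))$ converge in distribution to $\chi^2_n$. In contrast, $\operatorname{PE}(\hat\theta^{\rm R}(\hat\eta_{\rm Sy}))$ converges to a noncentral $\chi_n^2$ law with noncentrality*
$$\frac{\tau}{\rho(\tau)^2}=\rho(\tau)^{-1/2}-\rho(\tau)^{-1}\in(0,1/4].$$
*The value $1/4$ is attained at $\tau=4$.*

## VI. ANALYTICAL EXAMPLES

Let $n$ be even and $u=n^{-1/2}((-1)^i)_{i=1}^n$. Form $\Phi$ by periodically repeating the rows of the circulant matrix
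$$\Phi_0=\sqrt n\,\big[I-(1-\kappa^{-1/2})uu^\top\big],\qquad\kappa\to\infty.$$
This is the FIR regression matrix of a periodic input that is weak at the Nyquist frequency. Here $\Sigma=I-(1-\kappa^{-1})uu^\top$, $\epsilon=1/\kappa$ and $M=I-uu^\top$. Since
$$\lfloor N/n\rfloor\, n\Sigma\preceq\Phi^\top\Phi\preceq\lceil N/n\rceil\, n\Sigma,$$
we may take $\delta_N=1/N$, and all leverages are at most $1/\lfloor N/n\rfloor$. Assumption 2 holds whenever $\theta_0$ is not parallel to $u$. We use the TC kernel $K_{ij}=\alpha^{\max(i,j)}$ on a compact interval $\mathcal A\subset(0,1)$.

**Proposition 1.** *(a) For every first-order system $\theta_{0,k}=p^k$ with $0<p<1$, the function $h$ has exactly one zero $\alpha_0$ in $(0,1)$, and this zero is simple. Assumption 4 holds whenever $\alpha_0$ is interior to $\mathcal A$.*

*(b) Draw $\theta_0\sim\mathcal N(0,K(\alpha_1))$, where $\sqrt{\alpha_1}$ is interior to $\mathcal A$. The probability that $h$ has a zero in $\mathcal A$ tends to one as $n\to\infty$ through even values.*

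For instance, take $n=2$, $p=2/3$ and $\mathcal A=[0.1,0.9]$. Then $W_b$ has the regular minimizer $(25/81,\,4/5)$. For SURE, $\alpha_0=1/2$, $L(\alpha_0)\theta_0=(8/9,8/9)^\top$, $b_0=10$ and $\psi_0=32/2025$. Hence
$$c_y^*\sim\frac{64}{405\,\kappa},\qquad \tau_N\sim\frac{2025}{32}\,\frac{\sigma^2\kappa^2}{N}.$$
Theorems 3(a) and 4 therefore apply to the same system.

## VII. CONCLUSIONS

Letting the condition number grow with the sample size changes the comparison of [1] in two ways.

1. The upper bounds on the costs are replaced by an exact threshold $\kappa/A_*$ for SURE. It ranges from $\kappa$, the sample size that suffices for EB, to $\kappa^2$.
2. Under a cancellation, the fixed-$\Sigma$ normal law for SURE needs $N\gg\kappa^3$. The corrected law (7) needs only $N\gg\kappa$. At $N\asymp\kappa^2$, SURE predicts worse than EB and LS in the limit.

We have kept $n$ fixed and $\sigma^2$ known. Theorem 2 covers every spectrum, but Theorem 4 covers only one cancelled direction. Limit laws for several simultaneous cancellations, and for $N=O(\kappa)$, are not obtained here.

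## APPENDIX A

### A. Proof of Theorem 1

Work on the event $\|E\|\le1/2$, which holds w.h.p. There,
$$\frac{\sigma^2}{2N}\Sigma^{-1}\preceq R\preceq\frac{2\sigma^2}N\Sigma^{-1}.$$

Let $s\to0$ and put $w=\Sigma\theta_0$. By Assumption 2, $w^\top z\ge\gamma$ w.h.p. Moreover $w^\top Sw\le C(c+1/N)$ and $S\succeq\gamma(c+1/N)I$. Since $z^\top S^{-1}z\ge(w^\top z)^2/(w^\top Sw)$,
$$F_b\ge\frac{\gamma}{c+1/N}+n\log(c+1/N)-C.$$
Also $F_b(1,\alpha)\le C$ w.h.p. Hence $\hat\eta_{\rm EB}$ lies w.h.p. in a fixed compact subset of $(0,\infty)\times\mathcal A$, which we enlarge to contain $\eta_b^*$. On that set, $|F_b-W_b|\le C(\|z-\theta_0\|+\|R\|)=O_p(\sqrt s)$ w.h.p. This proves the first claim.

Now let $s\asymp1$, so that $\|R\|\le C$. On the compact set $\{W_b\le W_b^*+1\}$ we have $F_b\ge\gamma\|z\|^2-C$. At $c=\|z\|^2$ we have $F_b\le C+n\log(1+\|z\|^2)$. So the minimizer lies outside that set once $\|z\|$ exceeds a constant. The probability of this is bounded away from zero for large $N$, because $u_N^\top(z-\theta_0)/\sqrt s\overset d\to\mathcal N(0,1)$. ∎

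### B. Proofs of Theorem 2 and Corollary 1

We have $l_-\le T\le nl_+$. Minimizing $W_y$ over $c$ gives $c=A/T$, and hence
$$W_y^*=-\max_\alpha T^2/A\asymp-1/A_*.$$
If $W_y(\eta)\le W_y^*/2$, then $A<2Tc$ and $2T/c\ge|W_y^*|/2$. Therefore
$$W_y(\eta)\le W_y^*/2\quad\Longrightarrow\quad\gamma A_*\le c\le CA_*,\quad A(\alpha)\le CA_*. \tag{8}$$

*Part (a).* Put $\Delta=\sqrt{s/A_*}+\delta_N$ and $\Omega_0=\{\eta:c\ge A/(3T)\}$. This set contains $\eta_y^*$. For any $\theta'=\theta_0+O_p(\sqrt s)$, the triangle inequality and $A\ge A_*$ give
$$\|L\theta'\|_{\hat B}^2=A(\alpha)(1+O_p(\Delta))\quad\text{uniformly in }\alpha. \tag{9}$$
By the first inequality of Lemma 2, this applies to $\theta'=\hat\theta^{\rm R}(\hat\eta_{\rm Sy})$. The second inequality then gives $A(1+o_p(1))\le2\hat c_{\rm Sy}T$ at $\hat\alpha_{\rm Sy}$. So $\hat\eta_{\rm Sy}\in\Omega_0$ w.h.p.

On $\Omega_0$, the matrix $G=R^{1/2}P^{-1}R^{1/2}$ satisfies $\|G\|\le C\|R\|/A_*=O_p(\Delta^2)$. We also have the identities
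$$\hat B^{1/2}S^{-1}=(I+G)^{-1}\hat B^{1/2}P^{-1},\qquad s\operatorname{Tr}(\hat BS^{-1})=\operatorname{Tr}[(I+G)^{-1}G].$$
Together with (9) for $\theta'=z$, they show that each of the two terms of $F_y$ equals the corresponding term of $W_y$ times $1+O_p(\Delta)$, uniformly on $\Omega_0$. On this set,
$$A/c^2+2T/c\le15T^2/A\le15|W_y^*|.$$
Thus $\sup_{\Omega_0}|F_y-W_y|=O_p(\Delta)|W_y^*|$, and (a) follows from $F_y(\hat\eta_{\rm Sy})\le F_y(\eta_y^*)$.

*Part (b).* Let $\mathcal E$ be the event that $\|E\|\le1/2$ and $W_y(\hat\eta_{\rm Sy})\le W_y^*/2$. On $\mathcal E$, (8) and Lemma 2 give, at $\hat\eta_{\rm Sy}$,
$$(u_N^\top L\theta_0)^2\le CA_*,\qquad (u_N^\top L\hat\theta^{\rm R})^2\le CA_*,\qquad\|z-\hat\theta^{\rm R}\|^2\le Cs.$$
Since $A_*=O(s)$, it follows that $|u_N^\top L\hat B^{1/2}\xi|\le C_1$ on $\mathcal E$, for a constant $C_1$. Choose $k$ with $kl_--2l_+>C_1$. Then $\mathcal E$ fails whenever $\|\hat B^{1/2}\xi-ku_N\|\le2$.

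Because $B^{1/2}u_N=u_N$ and $\|B\|=1$,
$$\|\hat B^{1/2}\xi-ku_N\|\le\|\xi-ku_N\|+o_p(1).$$
By Lemma 1, $\mathbb P\{\|\xi-ku_N\|\le1\}$ has a positive limit. This proves (b). The equivalence in the theorem follows from (a), and from (b) applied along subsequences.

*Part (c).* Let $\mathbb P_0,\mathbb P_1$ be the laws of the data under $\theta_0,\theta_1$. Given $\Phi$ with $\|E\|\le1/2$, the likelihood ratio has second moment
$$\exp\big(\|\Phi(\theta_1-\theta_0)\|^2/\sigma^2\big)=\exp\big(k^2u_N^\top(I+E)^{-1}u_N\big)\le e^{2k^2}.$$
By Cauchy–Schwarz, events whose $\mathbb P_0$-probability tends to zero also have $\mathbb P_1$-probability tending to zero. Hence $\tilde\eta$ satisfies the conclusion of (8) w.h.p. under $\mathbb P_1$. On that event,
$$u_N^\top L\theta_1\ge kl_-\sqrt s-\sqrt{CA_*},\qquad \|L\theta_1\|_B^2-2Tc\ge(u_N^\top L\theta_1)^2-CA_* .$$
Since $A_*=O(s)$, the last expression is positive for a sufficiently large constant $k$.

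*Corollary 1.* The first claim follows from (3). Under the further hypotheses, $\epsilon\asymp1/\kappa$ and $A(\alpha)=h(\alpha)^2+\epsilon\|L\theta_0\|_{M_N}^2$. So $A_*\asymp1$ if $h$ has no zero. If it has one, then $A_*\le C/\kappa$, and (3) gives $A_*\asymp1/\kappa$. ∎

### C. Proof of Theorem 3

In each case the estimator and its target lie w.h.p. in a fixed compact subset of $(0,\infty)\times\mathcal A$. For EB this was shown in the proof of Theorem 1. For SURE we have $A_*\asymp1$, so it follows from Theorem 2(a) and (8).

On such a set, the cost is a smooth function of $\eta$ and of $(z,s,\hat B)$ near $(\theta_0,0,B_\infty)$. By uniform convergence, both the estimator and its target tend to the regular minimizer. They are therefore stationary points w.h.p. The implicit function theorem gives a smooth map $\Psi$ with
$$\hat\eta=\Psi(z,s,\hat B),\qquad\eta^*=\Psi(\theta_0,0,B),\qquad\partial_z\Psi(\theta_0,0,B_\infty)=-H^{-1}D.$$
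Thus
$$\hat\eta-\eta^*=-H^{-1}D(z-\theta_0)+o_p(\sqrt s)+O_p(\delta_N).$$
For EB the last term is absent, because $\eta_b^*=\Psi(\theta_0,0,\hat B)$ as well. Finally, $(z-\theta_0)/\sqrt s=\hat B^{1/2}\xi\overset d\to\mathcal N(0,B_\infty)$. ∎

### D. Proof of Theorem 4

We rewrite SURE exactly as a quadratic penalty problem, with coefficients that stay smooth as $s/\epsilon$ ranges over $[0,\infty]$.

**Step 1: splitting $\hat B$.** Put $X=I+E$ and
$$\hat u=\frac{B^{1/2}Xu_N}{(u_N^\top Xu_N)^{1/2}},\qquad \hat M=M_N^{1/2}\Big[X-\frac{Xu_Nu_N^\top X}{u_N^\top Xu_N}\Big]M_N^{1/2}.$$
The bracket is positive semidefinite and annihilates $u_N$. Since $B^{1/2}=u_Nu_N^\top+\sqrt\epsilon M_N^{1/2}$, we obtain
$$\hat B=\hat u\hat u^\top+\epsilon\hat M,\qquad\hat M\succeq0,\qquad\|\hat u-u_N\|+\|\hat M-M_N\|=O_p(\delta_N). \tag{10}$$

**Step 2: an exact penalty form.** Define $\omega\in(0,1]$, $\mu$ and $\nu$ by
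$$\frac{1-\omega}{\omega^3}=\frac s\epsilon,\qquad\mu=\frac\epsilon{\omega^2},\qquad\nu=s\omega^2.$$
Then
$$\frac s\mu=\frac{1-\omega}\omega,\qquad 0\le\mu-\epsilon=s\omega(1+\omega)\le2s,\qquad 0\le\nu\le s. \tag{11}$$
In particular $\mu,\nu\to0$. Substitute $c=\mu x$ and set
$$\tilde L=\Big(K+\frac\nu x\hat M\Big)^{-1},\qquad\tilde b=\hat u^\top\tilde L\hat u,\qquad d=\omega x+(1-\omega)\tilde b,\qquad g=\frac{\hat u^\top\tilde Lz}d.$$
We have $S/c=\tilde L^{-1}+\frac{1-\omega}{\omega x}\hat u\hat u^\top$. The Sherman–Morrison formula gives
$$\Lambda:=cS^{-1}=\tilde L-\frac{1-\omega}d\tilde L\hat u\hat u^\top\tilde L,\qquad\hat u^\top S^{-1}z=\frac{\omega g}\mu,\qquad\hat u^\top S^{-1}\hat u=\frac{\omega\tilde b}{\mu d}. \tag{12}$$
By (10),
$$F_y=\frac{\omega^2g^2}{\mu^2}+\frac{\epsilon\|\Lambda z\|_{\hat M}^2}{\mu^2x^2}-\frac{2\omega\tilde b}{\mu d}-\frac{2\epsilon}{\mu x}\operatorname{Tr}(\hat M\Lambda).$$
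Using $\epsilon=\mu\omega^2$ and $d-\tilde b=\omega(x-\tilde b)$, we arrive at
$$J:=\frac\mu{\omega^2}F_y+\frac2\omega=\frac{g^2}\mu+f,\qquad f=\frac{\|\Lambda z\|_{\hat M}^2}{x^2}+\frac{2(x-\tilde b)}d-\frac{2\mu}x\operatorname{Tr}(\hat M\Lambda). \tag{13}$$

Regard $f$ and $g$ as functions of $\zeta=(\log x,\alpha)$ and of a free parameter $\pi=(z,\omega,\mu,\nu,\hat u,\hat M)$. For $\zeta$ in a compact set, they are smooth near
$$\pi_\omega=(\theta_0,\omega,0,0,u,M)$$
for every $\omega\in[0,1]$, including the endpoints, because $d>0$ there. The limit cost $W_y$ is the case $s=0$ of (13). It corresponds to $\pi=(\theta_0,1,\epsilon,0,u_N,M_N)$.

**Step 3: the constrained problem.** At $\pi_\omega$ we have $g=h/d$. Where $h=0$ we have $\Lambda\theta_0=L\theta_0$, so with $r=x/b(\alpha)$,
$$f=\frac{\psi(\alpha)}{r^2}+\frac{2(r-1)}{\omega r+1-\omega},\qquad\frac{\partial f}{\partial r}=\frac2{r^3}\Big[\frac{r^3}{(\omega r+1-\omega)^2}-\psi\Big].$$
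The logarithm of the fraction in brackets has derivative
$$3-\frac{2\omega r}{\omega r+1-\omega}\in[1,3]$$
with respect to $\log r$. Hence, for $\psi>0$, there is a unique minimizer $r(\psi,\omega)$, which is nondegenerate and smooth in $(\psi,\omega)$. The minimum value increases strictly with $\psi$. It is less than $\lim_{r\to\infty}f=2/\omega\in(0,\infty]$. Substitution into (6) shows that, for $\omega>0$,
$$r(\psi,\omega)=\omega^2\psi\,\rho\Big(\frac{1-\omega}{\omega^3\psi}\Big),\qquad\frac{\partial\log r}{\partial\log\psi}=\frac1{3-2\rho^{-1/2}}. \tag{14}$$
For $\omega=0$, the second formula holds with $\rho=\infty$.

It follows that $f(\cdot\,;\pi_\omega)$ has a unique minimizer $\zeta_\omega$ on $\{g=0\}$, given by $\alpha=\alpha_0$ and $x=x_\omega:=b_0r(\psi_0,\omega)$. Its value $f_\omega$ is less than $2/\omega$. In coordinates consisting of $r$ and a chart of $\{h=0\}$, the Hessian there is block diagonal and, by Assumption 4, positive definite. Also $\nabla g\ne0$ there.

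Lemma 3 therefore provides a smooth map $\Psi$ near each $\pi_\omega$. The computation above applies equally to $(z,\hat u,\hat M)$ near $(\theta_0,u,M)$. So part (i) of the lemma gives
$$\Psi(z,\omega,0,0,\hat u,\hat M)=\big(\log\bar b+\log r(\bar\psi,\omega),\ \bar\alpha\big), \tag{15}$$
where $\bar\alpha,\bar b,\bar\psi$ are evaluated at $(z,\hat u,\hat M)$.

**Step 4: convergence of global minimizers.** Take deterministic sequences with $0\le s\to0$, $\epsilon\to0$, $(z,\hat u,\hat M)\to(\theta_0,u,M)$ and $\omega\to\omega_\infty$, where $\hat M\succeq0$ and $\hat B\succ0$. We claim that global minimizers $(\hat x,\hat\alpha)$ of $J$ tend to $(x_{\omega_\infty},\alpha_0)$.

Since $\nabla g\ne0$, there are points tending to $\zeta_{\omega_\infty}$ at which $g=0$ exactly. Thus
$$\limsup\min J\le f_{\omega_\infty}<2/\omega_\infty. \tag{16}$$
Pass to a subsequence along which $\hat\alpha\to\alpha'$ and $\hat x\to x'\in[0,\infty]$. By Lemma 2, $\hat\theta^{\rm R}\to\theta_0\ne0$. So eventually $\hat x>0$, and $\Lambda z=L\hat\theta^{\rm R}\to L(\alpha')\theta_0$. Note also that $0\prec\Lambda\preceq\tilde L\preceq L$. There are three cases.

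- Suppose $x'=0$. Lemma 2 gives $(\hat u^\top\Lambda z)^2\le C\mu\hat x\to0$, so $h(\alpha')=0$. Then $\|\Lambda z\|_{\hat M}^2\to b(\alpha')^2\psi(\alpha')>0$, because $\psi(\alpha')\ge\psi_0$. Further, $(x-\tilde b)/d\ge-\tilde b/x$, because $d\ge x$ whenever $x\le\tilde b$. Hence $J\ge\gamma/\hat x^2-C/\hat x\to\infty$, contradicting (16).

- Suppose $x'=\infty$. Then
$$J\ge\frac{2(1-\tilde b/\hat x)}{\omega+(1-\omega)\tilde b/\hat x}-o(1)\to\frac2{\omega_\infty},$$
again contradicting (16).

- Suppose $0<x'<\infty$. Then $f$ converges, so (16) gives $g^2=O(\mu)\to0$. The limit point satisfies $g=0$ and $f\le f_{\omega_\infty}$. By Step 3 it is $(x_{\omega_\infty},\alpha_0)$.

This proves the claim. Apply it first to $W_y$, where $\omega=1$ and $x_1=b_0\psi_0$. This gives the assertions on $\alpha_y^*$, $c_y^*$ and $\tau_N$.

If $\tau_N\to\tau$, then $\omega\to\omega_\infty$ with $(1-\omega_\infty)/\omega_\infty^3=\psi_0\tau$. Apply the claim to $F_y$ along almost surely convergent subsequences. It shows that the SURE minimizer satisfies $\hat\zeta\overset p\to\zeta_{\omega_\infty}$. Let $\zeta^*$ be the minimizer for $W_y$. By Lemma 3(ii), w.h.p.
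$$\hat\zeta=\Psi(z,\omega,\mu,\nu,\hat u,\hat M),\qquad\zeta^*=\Psi(\theta_0,1,\epsilon,0,u_N,M_N), \tag{17}$$
where $\Psi$ denotes the local maps at $\pi_{\omega_\infty}$ and $\pi_1$, respectively.

**Step 5: expansion.** Write $\varphi(\omega',\mu')=\Psi(\theta_0,\omega',\mu',0,u_N,M_N)$. By (10), (11) and $s+\delta_N=o(\sqrt s)$,
$$\hat\zeta-\zeta^*=\varphi(\omega,\epsilon)-\varphi(1,\epsilon)+\partial_z\Psi(\pi_{\omega_\infty})(z-\theta_0)+o_p(\sqrt s). \tag{18}$$
We next show that
$$\varphi(\omega,\epsilon)-\varphi(1,\epsilon)=\varphi(\omega,0)-\varphi(1,0)+O(s). \tag{19}$$
If $\omega_\infty<1$, this holds because $\epsilon=s\omega^3/(1-\omega)=O(s)$. If $\omega_\infty=1$, all four values come from one smooth map. Its bounded mixed derivative gives an error $O(\epsilon(1-\omega))$, and $\epsilon(1-\omega)=s\omega^3\le s$.

Let $\psi_N=\bar\psi(\theta_0,u_N,M_N)$ and $\tau_N'=s/(\epsilon\psi_N)$. By (14) and (15),
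$$\varphi(\omega,0)-\varphi(1,0)=\big(2\log\omega+\log\rho(\tau_N'),\ 0\big). \tag{20}$$
Since $\zeta^*=\varphi(1,0)+O(\epsilon)$, formula (15) also gives
$$\tau_N=\tau_N'(1+O(\epsilon))=\tau_N'+O(s).$$
From $\tau=\rho^{3/2}-\rho$ we get $0<\mathrm d\log\rho/\mathrm d\tau\le2$. So replacing $\tau_N'$ by $\tau_N$ in (20) costs $O(s)$.

Finally, $\hat c_{\rm Sy}=\epsilon\hat x/\omega^2$ and $c_y^*=\epsilon x^*$, which cancels the term $2\log\omega$. By (18)–(20), the left side of (7) equals
$$\partial_z\Psi(\pi_{\omega_\infty})\hat B^{1/2}\xi+o_p(1).$$
Here $\hat B^{1/2}\xi\overset d\to\mathcal N(0,uu^\top)$. By (14) and (15), $\partial_z\Psi(\pi_{\omega_\infty})u=\Gamma_\tau$. ∎

### E. Proof of Corollary 2

Every subsequence has a further subsequence along which $\tau_N$ converges in $[0,\infty]$. Hence
$$\log(\hat c_{\rm Sy}/c_y^*)=\log\rho(\tau_N)+O_p(\sqrt s).$$
By (6), $\rho$ is increasing, $\log\rho(\tau)\sim2\tau$ as $\tau\to0$, and $\rho(\tau)\sim\tau^{2/3}$ as $\tau\to\infty$. Also $\tau_N/\sqrt s\asymp(\kappa^3/N)^{1/2}$. Parts (a) and (b) follow.

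For (c), the Hessian $H$ in (2) is nonsingular by Lemma 3(ii). Differentiating the stationarity equation of $W_y$ gives $-H^{-1}D=\partial_z\Psi$ at the second parameter in (17). Since $\sigma^2\Sigma^{-1}=NsB$,
$$\mathcal V_N/(Ns)=\partial_z\Psi\,B\,\partial_z\Psi^\top\to\Gamma_0\Gamma_0^\top.$$
Now take a subsequence with $\tau_N/\sqrt s\to m\in[0,\infty]$. If $m<\infty$, then (7) shows that the vector in (c) has a normal limit with covariance $\Gamma_0\Gamma_0^\top$ and mean $(2m,0)$. If $m=\infty$, its first coordinate diverges. So the centered law holds exactly when $\tau_N/\sqrt s\to0$, that is, when $N\gg\kappa^3$. ∎

### F. Proof of Corollary 3

By (1), $\operatorname{PE}(z)=\|\xi\|^2$ and $\operatorname{PE}(\hat\theta^{\rm R})=\|\xi-R^{1/2}S^{-1}z\|^2$. The EB scale is bounded away from zero w.h.p., so for EB we have $R^{1/2}S^{-1}z=O_p(\sqrt s)$. This gives the two central limits.

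For SURE, let $\Pi$ be the orthogonal projection onto $\hat u^\perp$, and put
$$w=\frac{\Pi L(\alpha_0)\theta_0}{\mu x_{\omega_\infty}}.$$
This vector depends on the data only through $\Phi$. By (10), (12) and $s\epsilon/\mu^2=\omega(1-\omega)$,
$$\|S^{-1}z-w\|_R^2=s\Big(\frac{\omega g}\mu\Big)^2+\omega(1-\omega)\Big\|\frac{\Lambda z}{\hat x}-\frac{\Pi L(\alpha_0)\theta_0}{x_{\omega_\infty}}\Big\|_{\hat M}^2.$$
The first term is $o_p(1)$, because $g/\mu=O_p(1)$ by Lemma 3(ii). So is the second, because $\hat x\overset p\to x_{\omega_\infty}$ and $\Lambda z\overset p\to L(\alpha_0)\theta_0$, which is orthogonal to $u$. By (14),
$$\|w\|_R^2\overset p\to\frac{\omega_\infty(1-\omega_\infty)\psi_0}{r(\psi_0,\omega_\infty)^2}=\frac\tau{\rho(\tau)^2}.$$
Conditioning on $\Phi$ and using Lemma 1 gives the noncentral limit. The function $\rho^{-1/2}-\rho^{-1}$ has maximum $1/4$ at $\rho=4$, which corresponds to $\tau=4$. ∎

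### G. Proof of Proposition 1

Write $K_{ij}=\sum_{k=\max(i,j)}^n w_k$, with $w_k=\alpha^k(1-\alpha)$ for $k<n$ and $w_n=\alpha^n$. This standard factorization of the TC kernel gives
$$u^\top K^{-1}\theta=\sum_{k<n}\frac{(u_k-u_{k+1})(\theta_k-\theta_{k+1})}{w_k}+\frac{u_n\theta_n}{w_n},$$
where subscripts denote coordinates. Hence
$$\sqrt n\,h(\alpha)=\frac2{1-\alpha}\sum_{k=1}^{n-1}(-1)^k\frac{\theta_{0,k}-\theta_{0,k+1}}{\alpha^k}+\frac{\theta_{0,n}}{\alpha^n}. \tag{21}$$

(a) Put $x=p/\alpha$ and sum the geometric series, using that $n$ is even:
$$\sqrt n\,h(\alpha)=\frac{x^n}{(1-\alpha)(1+x)}\Big[(1-\alpha)\Big(1+\frac p\alpha\Big)-2(1-p)\Big(1+\Big(\frac\alpha p\Big)^{n-1}\Big)\Big].$$
The bracket has a negative derivative on $(0,1)$. It tends to $+\infty$ as $\alpha\to0$ and equals $-2(1-p)$ at $\alpha=p$. So it has exactly one zero, which is simple. At that zero $\|L\theta_0\|_M=\|L\theta_0\|>0$, so Assumption 4 holds.

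(b) The sum in (21) is now a random polynomial of the type studied by Kac [16]. Indeed, with $\alpha=\sqrt{\alpha_1}/x$ and independent standard normal variables $e_k$,
$$\sqrt n\,h(\alpha)=\frac{2\sqrt{1-\alpha_1}}{1-\alpha}\sum_{k=1}^{n-1}(-x)^ke_k+x^ne_n.$$
For $0<x<1$, this converges in $L^2$ to a positive multiple of $\sum_{k\ge1}(-x)^ke_k$. The correlation of these Gaussian limits at $x$ and $x'$ is
$$\frac{\sqrt{(1-x^2)(1-x'^2)}}{1-xx'}.$$
Fix $m$ and take $x_j=1-\beta^j$ for $j=1,\dots,m$. For small $\beta>0$, the corresponding values of $\alpha$ lie in $\mathcal A$. As $\beta\to0$, all pairwise correlations tend to zero.

If $h$ has no zero in $\mathcal A$, its values at these $m$ points have the same sign. Letting $n\to\infty$ and then $\beta\to0$ bounds the upper limit of the probability of this event by $2^{1-m}$. Since $m$ is arbitrary, the claim follows. ∎

## APPENDIX B

### A. Central Limit Theorem for the LS Error

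**Lemma 1** (cf. [13, Example 2.28]). *Under Assumption 1, the conditional law of $\xi$ given $\Phi$ converges weakly, in probability, to $\mathcal N(0,I)$.*

*Proof.* Write $\xi=\sum_ta_tv(t)/\sigma$ with $a_t=(\Phi^\top\Phi)^{-1/2}\phi(t)$. Then $\sum_ta_ta_t^\top=I$ and $a_{\max}:=\max_t\|a_t\|\overset p\to0$. For each $\beta>0$, the conditional Lindeberg sum is at most
$$n\sigma^{-2}\,\mathbb E\big[v(1)^2\mathbf 1\{|v(1)|>\beta\sigma/a_{\max}\}\mid\Phi\big]\overset p\to0.$$
The Lindeberg–Feller theorem applies. ∎

### B. Bounds at a SURE Minimizer

**Lemma 2.** *Let $\hat B\succ0$, and let either $s>0$, or $s=0$ and $z\ne0$. Then $F_y$ attains its minimum on $\Omega$, and at every minimizer*
$$\|z-\hat\theta^{\rm R}\|^2\le2n\|R\|,\qquad\|L\hat\theta^{\rm R}\|_{\hat B}^2\le2c\operatorname{Tr}(\hat BL).$$

*Proof.* As $c\to\infty$, $F_y=-2\operatorname{Tr}(\hat BL)/c+O(c^{-2})$ uniformly in $\alpha$. At $c=0$, the cost is continuous if $s>0$ and tends to $+\infty$ if $s=0$. So the minimum exists and is negative, which means
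$$\|S^{-1}z\|_{\hat B}^2\le2\operatorname{Tr}(\hat BS^{-1}).$$
Multiplying by $s$ gives $\|S^{-1}z\|_R^2\le2\operatorname{Tr}(RS^{-1})\le2n$, and (1) yields the first bound. Multiplying by $c^2$, and using $cS^{-1}z=L\hat\theta^{\rm R}$ and $cS^{-1}\preceq L$, yields the second. ∎

### C. Smoothness of Penalized Stationary Points

The following is a parametric form of a classical fact [12].

**Lemma 3.** *Let the scalar functions $f(\zeta;\pi)$ and $g(\zeta;\pi)$ be smooth near $(\zeta^\circ,\pi^\circ)$, and let $\mu$ be a coordinate of $\pi$ that vanishes at $\pi^\circ$. Suppose that $g=0$ and $\nabla_\zeta g\ne0$ at this point. Suppose also that the restriction of $f(\cdot\,;\pi^\circ)$ to $\{g=0\}$ has a local minimum at $\zeta^\circ$ with positive definite Hessian. Then there are smooth maps $\Psi(\pi)$ and $\ell(\pi)$ such that, near $(\zeta^\circ,\pi^\circ)$:*

*(i) for $\mu=0$, $\Psi(\pi)$ is the only critical point of $f$ on $\{g=0\}$;*

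*(ii) for $\mu>0$, $\Psi(\pi)$ is the only stationary point of $f+g^2/\mu$. At this point $g=\mu\ell(\pi)$ and the Hessian is nonsingular.*

*Proof.* In both cases, the points in question are the solutions of
$$\nabla f+2\ell\nabla g=0,\qquad g-\mu\ell=0$$
for some $\ell$. The first equation forces $\ell=-\nabla g^\top\nabla f/(2\|\nabla g\|^2)$, so $\ell$ is close to its value at the base point. The Jacobian with respect to $(\zeta,\ell)$ is
$$\begin{pmatrix}\mathcal H&2\nabla g\\ \nabla g^\top&-\mu\end{pmatrix},\qquad\mathcal H=\nabla^2f+2\ell\nabla^2g.$$
At the base point, $\mu=0$ and $\mathcal H$ is positive definite on $(\nabla g)^\perp$. A null vector $(w,k)$ satisfies $\nabla g^\top w=0$ and therefore $w^\top\mathcal Hw=0$. So $w=0$, and then $k=0$. The implicit function theorem now gives $\Psi$, $\ell$ and local uniqueness.

For $\mu>0$, the Hessian of $f+g^2/\mu$ is $\mathcal H+2\nabla g\nabla g^\top/\mu$. This is a Schur complement of the nonsingular Jacobian, and is therefore nonsingular. ∎
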